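# Tables of Fenchel Conjugates for Convex Set-Valued Mappings in Finite Dimensions: Sharp Dimension Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which tables of known conjugates allow the sum, chain, and intersection rules of Nam, Sandine, Thieu, and Yen, together with polyhedral mappings, to produce the Fenchel conjugate of every proper convex set-valued mapping $\mathbb R^n\rightrightarrows\mathbb R^p$. Call $a+b$ the dimension of an entry $\mathbb R^a\rightrightarrows\mathbb R^b$. We prove that a countable table needs an entry of dimension at least $n+p+2$, and we construct a single entry of this dimension that suffices. For tables made of countably many families with Hölder dependence on finitely many parameters, the sharp threshold is $n+p+1$. Both lower bounds persist if the qualification conditions are dropped and all semialgebraic convex mappings are supplied for free. If the qualification conditions are kept, no countable table of mappings with compact graphs suffices, whatever their dimensions.

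## 1. Introduction

Conjugates are usually computed as derivatives are: one looks up some basic objects in a table and combines them by calculus rules. For convex functions, such rules are classical [14, Sect. 16]. Nam, Sandine, Thieu, and Yen [11] defined the Fenchel conjugate of a set-valued mapping as the support function of its graph. They proved exact sum, chain, and intersection rules under qualification conditions and derived coderivative calculus from them.

The reach of this calculus can be extended by weakening the qualification conditions or by enlarging the table. For functions in finite dimensions, the conditions can be removed by facial reduction, at the price of modified formulas; see Scott [17]. This raises the question of what the table must contain before the rules, even without qualification conditions, reach every convex mapping between two given spaces.

Two lines of earlier work bear on this question. The first concerns universal convex sets. Bessaga [2] showed that no finite-dimensional normed space contains all normed planes isometrically; see also Klee [9]. In contrast, Grząślewicz [8] constructed a compact convex set in $\mathbb R^{N+2}$ whose sections include copies of all closed convex subsets of the unit ball of $\mathbb R^N$. These results concern one section of one set, whereas a calculus may combine any finite number of sets.

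The second line concerns conic lifts [7]. Extending work of Fawzi [6] and Averkov [1], Saunderson [15] proved that a proper cone which is $k$-neighborly with respect to arbitrarily large finite sets of extreme rays has no lift to a finite product of closed convex cones of dimension at most $k$. This obstruction requires the building blocks to have short chains of faces. It does not cover general blocks whose dimension exceeds that of the target.

We settle the question for mappings $\mathbb R^n\rightrightarrows\mathbb R^p$. Put $N=n+p$. We construct one closed convex mapping $U\colon\mathbb R^{N-1}\rightrightarrows\mathbb R^3$ such that every proper convex $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ satisfies
$$F^*=\sigma_E\,\square\,(U^*\circ A_1^T)\,\square\cdots\square\,(U^*\circ A_m^T),\qquad m\le N+1, \tag{1.1}$$
for an affine set $E$ and linear maps $A_j$. All the qualification conditions of [11] hold in the derivation. Our main result is that no countable table of dimension at most $N+1$ can replace $U$: it misses a generic convex graph, in the sense of Baire category among convex bodies. This remains so if we ignore the qualification conditions and add all semialgebraic convex mappings, all convex mappings of dimension at most $N-1$, and countably many Hölder families of dimension $N$.

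The construction of $U$ is a dual version of Grząślewicz's idea. For the lower bound, we apply the facial reduction of Borwein and Wolkowicz [4] twice, before and after passing to a polar set. Duality of lifts is known in other settings; see [7] and [16, Corollary 1.9]. We then compare metric entropies, as in the Vitushkin–Kolmogorov approach to superpositions of smooth functions [10].

Section 2 collects definitions and quoted results. Section 3 constructs the complete tables. Section 4 develops conic representations, which are used in Sect. 5 to prove the lower bounds. Section 6 treats tables with compact graphs, and Sect. 7 contains concluding remarks.

## 2. Basic Definitions and Preliminaries

Fix integers $n,p\ge1$ and put $N=n+p$. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. For a nonempty set $\Omega$, let $\sigma_\Omega(u)=\sup_{w\in\Omega}\langle u,w\rangle$ and $\Omega^\circ=\{u\mid\sigma_\Omega(u)\le1\}$. The symbol $\square$ between functions denotes infimal convolution. Cones are convex and contain the origin, but need not be closed. The compact convex subsets of $\mathbb R^N$ with nonempty interior, called *convex bodies*, form a Baire space $\mathcal B$ under the Hausdorff metric.

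A mapping $F\colon\mathbb R^a\rightrightarrows\mathbb R^b$ is *proper, convex, closed, polyhedral*, or *semialgebraic* if its graph is, respectively, nonempty, convex, closed, a convex polyhedron, or semialgebraic. Its *dimension* is $a+b$, and its *Fenchel conjugate* is $F^*=\sigma_{\operatorname{gph}F}$. Two convex mappings have the same conjugate if and only if their graphs have the same closure.

If $H$ is one of $F+G$, $G\circ F$, and $F\cap G$, then
$$\operatorname{gph}H=\pi\big(L\cap(\operatorname{gph}F\times\operatorname{gph}G)\big), \tag{2.1}$$
where $\pi$ is linear and $L$ is the linear subspace that equates the variables shared by $F$ and $G$. Put $\Gamma(F)=\operatorname{gph}F$ if $F$ is polyhedral and $\Gamma(F)=\operatorname{ri}(\operatorname{gph}F)$ otherwise. Since linear maps commute with relative interiors, the finite-dimensional qualification conditions of [11] take the common form
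$$L\cap\big(\Gamma(F)\times\Gamma(G)\big)\ne\emptyset. \tag{2.2}$$
For convex $F$ and $G$ satisfying (2.2), Theorems 4.4, 4.6, and 4.2 of [11] give, respectively,
$$\begin{aligned}
(F+G)^*(u,v)&=\inf\{F^*(u_1,v)+G^*(u_2,v)\mid u_1+u_2=u\},\\
(G\circ F)^*(u,w)&=\inf_v\{F^*(u,v)+G^*(-v,w)\},\\
(F\cap G)^*&=F^*\,\square\,G^*.
\end{aligned}$$

**Definition 2.1.** A *table* $\mathcal T$ is a family of proper convex mappings between Euclidean spaces. An *expression over* $\mathcal T$ is built from members of $\mathcal T$ and polyhedral mappings by finitely many sums, compositions, and intersections. It is *qualified* if (2.2) holds at each operation. The table is *complete* (for the given $n,p$) if every proper convex $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ has the same conjugate as the value of some qualified expression over $\mathcal T$.

Tables often contain parameters, such as the exponent in $|x|^q$. To measure dependence on them, we associate with $F$ the cone
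$$\widehat F=\{\lambda(w,1)\mid\lambda\ge0,\ w\in\operatorname{gph}F\}.$$
For cones $K,K'$ in the same space, let $\rho(K,K')$ be the least $\delta\ge0$ such that
$$\operatorname{dist}(z,K')\le\delta|z|\ \text{ for }z\in K,\qquad \operatorname{dist}(z,K)\le\delta|z|\ \text{ for }z\in K'.$$

**Definition 2.2.** A *Hölder family* is a family $\{F_t\}$ of proper convex mappings between the same two spaces, indexed by a bounded subset of some $\mathbb R^k$, such that $\rho(\widehat F_s,\widehat F_t)\le c|s-t|^\gamma$ for some $c,\gamma>0$.

Besides standard facts from [14], we use three results.

- **(R1)** [11, Theorem 5.1(a)] If $\Omega_1,\Omega_2$ are convex and $\Omega_1\cap\operatorname{int}\Omega_2\neq\emptyset$, then $\sigma_{\Omega_1\cap\Omega_2}=\sigma_{\Omega_1}\square\,\sigma_{\Omega_2}$, and the infimum is attained whenever it is finite.
- **(R2)** (Bronshtein [5]) For $d\ge2$ and $0<\delta\le1$, the nonempty compact convex subsets of $[-1,1]^d$ have a $\delta$-net in the Hausdorff metric with at most $\exp(c_d\delta^{-(d-1)/2})$ elements. For $d\le1$, clearly $O(\delta^{-2})$ elements suffice.
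- **(R3)** Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic [3]. For fixed $k$ and $d$, any $J\ge1$ polynomials of degree at most $d$ on $\mathbb R^k$ realize $O(J^k)$ sign vectors in $\{-,0,+\}^J$ [12].

## 3. Complete Tables: Constructions

This section provides the upper bounds. We first check that linear images of graphs are available within the calculus.

**Lemma 3.1.** *Let $U\colon\mathbb R^a\rightrightarrows\mathbb R^b$ be proper and convex, and let $A\colon\mathbb R^{a+b}\to\mathbb R^n\times\mathbb R^p$ be linear. The mapping with graph $A(\operatorname{gph}U)$ is the value of a qualified expression over $\{U\}$ that uses $U$ once. Its conjugate is $U^*\circ A^T$.*

**Proof.** Write $A=(A',A'')$. Let $P(x,y)=\{x\}$ and $Q(y)=\mathbb R^a\times\{y\}$, and let $I$ be the identity on $\mathbb R^{a+b}$. The mapping $J=(Q\circ U\circ P)\cap I$ has graph $\{(z,z)\mid z\in\operatorname{gph}U\}$. Hence $A''\circ J\circ(A')^{-1}$ has graph $A(\operatorname{gph}U)$.

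The compositions are qualified because the polyhedral mappings $P$ and $(A')^{-1}$ have full range, while $Q$ and $A''$ have full domain. The intersection is qualified because $(z,z)\in\operatorname{ri}\operatorname{gph}(Q\circ U\circ P)$ for $z\in\operatorname{ri}\operatorname{gph}U$. The formula for the conjugate follows from the definition. $\square$

Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $f\colon\mathbb R^{N-1}\to\mathbb R$ with $|f(0)|\le1$. The next lemma reduces closed convex sets to epigraphs of such functions.

**Lemma 3.2.** *Every nonempty closed convex set $C\subset\mathbb R^N$ is an intersection of at most $N+1$ sets $T_j(\operatorname{epi}f_j)$, where $f_j\in\mathcal F$ and $T_j$ is linear and invertible. The empty intersection is understood to be $\mathbb R^N$.*

**Proof.** Let $e_0,\dots,e_N$ be the vertices of a regular simplex inscribed in the unit sphere. The function $\max_j\langle u,e_j\rangle$ has a positive minimum on that sphere. Thus there is $\kappa>0$ such that every $u\neq0$ is a positive multiple of some $e_j+a$ with $a\perp e_j$ and $|a|\le\kappa$. For $x\in e_j^\perp$, put
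$$g_j(x)=\sup\{\langle a,x\rangle-\sigma_C(e_j+a)\mid a\perp e_j,\ |a|\le\kappa\}.$$
Since $C$ is described by the inequalities $\langle u,\cdot\rangle\le\sigma_C(u)$, we have
$$C=\bigcap_{j=0}^N\{x-\lambda e_j\mid x\in e_j^\perp,\ \lambda\ge g_j(x)\}.$$
Omit the indices with $g_j\equiv-\infty$. Each remaining $g_j$ is a supremum of $\kappa$-Lipschitz affine functions, and it is finite somewhere because $C\neq\emptyset$. It is therefore finite and $\kappa$-Lipschitz. After identifying $e_j^\perp$ isometrically with $\mathbb R^{N-1}$, a small positive multiple of $g_j$ belongs to $\mathcal F$. $\square$

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact and metrizable under locally uniform convergence. Hence there is a continuous surjection $s\mapsto f_s$ from the Cantor set $\Delta\subset[0,1]$ onto $\mathcal F$. For $x\in\mathbb R^{N-1}$ and $t\in[0,1]$, define
$$\begin{aligned}
U(x)&=\{y\in\mathbb R^3\mid y_0+y_1s+y_2s^2\ge f_s(x)\ \text{ for all }s\in\Delta\},\\
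V_t(x)&=\{y\in\mathbb R^2\mid y_0+y_1|s-t|\ge f_s(x)\ \text{ for all }s\in\Delta\}.
\end{aligned}$$
These mappings are proper, closed, and convex.

**Theorem 3.3.** *The following assertions hold.*

(a) *The table consisting of the single mapping $U$, of dimension $N+2$, is complete.*

(b) *The table $\{V_t\}_{t\in[0,1]}$, of dimension $N+1$, is complete and is a Hölder family with $c=\gamma=1$.*

*In both cases, at most $N+1$ uses of the table suffice for each conjugate.*

**Proof.** (a) For $t\in\Delta$, put $P_t(x,y)=(x,y_0+y_1t+y_2t^2)$. We claim that
$$\operatorname{int}(\operatorname{epi}f_t)\subset P_t(\operatorname{gph}U)\subset\operatorname{epi}f_t. \tag{3.1}$$
The second inclusion follows by taking $s=t$. For the first, let $\lambda>f_t(x)$. The function $s\mapsto f_s(x)$ is bounded on $\Delta$ and is smaller than $\lambda$ near $t$. So, for large $R$, we have $\lambda+R(s-t)^2\ge f_s(x)$ on $\Delta$. The coefficients of this polynomial give $y\in U(x)$ with $P_t(x,y)=(x,\lambda)$.

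Now let $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ be proper and convex. Let $E$ be the affine hull of $\operatorname{gph}F$, and put $C=\overline{\operatorname{gph}F}+(E-E)^\perp$. Then $C$ is closed and convex, with
$$E\cap C=\overline{\operatorname{gph}F},\qquad E\cap\operatorname{int}C=\operatorname{ri}\operatorname{gph}F\neq\emptyset.$$
By Lemma 3.2 and (3.1), we can write $C=C_1\cap\dots\cap C_m$ with $m\le N+1$ and find linear maps $A_j$ such that $\operatorname{int}C_j\subset A_j(\operatorname{gph}U)\subset C_j$. Define $H$ by
$$\operatorname{gph}H=E\cap\bigcap_{j=1}^mA_j(\operatorname{gph}U).$$
Each $A_j(\operatorname{gph}U)$ contains the open set $\operatorname{int}C$, which meets $E$. Thus the intersections are qualified, and by Lemma 3.1, $H$ is the value of a qualified expression. Its graph lies between $\operatorname{ri}\operatorname{gph}F$ and $\overline{\operatorname{gph}F}$, so $H^*=F^*$. The intersection rule gives (1.1).

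(b) For $t\in\Delta$, the inclusions (3.1) hold with $V_t$ in place of $U$ and $(x,y)\mapsto(x,y_0)$ in place of $P_t$, by using $\lambda+R|s-t|$. Completeness follows as in (a).

If $(y_0,y_1)\in V_t(x)$, then $(y_0+|y_1||t-t'|,y_1)\in V_{t'}(x)$. Hence each $z\in\widehat V_t$ is within $|t-t'||z|$ of $\widehat V_{t'}$, and $\rho(\widehat V_t,\widehat V_{t'})\le|t-t'|$. $\square$

## 4. Conic Representations: Faces and Polars

In this section, we put expressions into a normal form. A conjugate determines only the closure of a graph, so we also need this form to survive passage to the polar set.

**Definition 4.1.** Let $\mathcal C$ be a class of cones in Euclidean spaces. A nonempty set $\Omega$ is *representable over* $\mathcal C$ if
$$\Omega=\{w\mid\exists z\in K:\ (w,z)\in S\},\qquad K=K_1\times\dots\times K_m, \tag{4.1}$$
where $m\ge0$, $K_i\in\mathcal C$, and $S$ is convex and semialgebraic. Such a $z$ is a *lift* of $w$. The representation is *strict* if some point has a lift in $\operatorname{int}K$, which is automatic when $m=0$.

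**Lemma 4.2.** *The graph of a proper convex mapping $F$ is representable over $\mathcal C$ if $F$ is semialgebraic or $\widehat F\in\mathcal C$. Representability is preserved by translations and by the operations (2.1), provided the result is nonempty.*

**Proof.** In the first case take $m=0$. In the second take $K=\widehat F$ and $S=\{(w,z)\mid z=(w,1)\}$. A translation of $\Omega$ is a translation of $S$. If $(S_F,K_F)$ and $(S_G,K_G)$ represent the two graphs in (2.1), take $K=K_F\times K_G$ and
$$S=\{(\pi(w_1,w_2),z_1,z_2)\mid(w_1,w_2)\in L,\ (w_1,z_1)\in S_F,\ (w_2,z_2)\in S_G\}. \tag{4.2}$$
This set is convex, and it is semialgebraic by (R3). $\square$

From now on, put $\alpha=(2N-3)/4$, so that
$$0\le\frac{N-2}2<\alpha<\frac{N-1}2.$$
A family of cones in a fixed space is *small* if there is $c$ such that, for every $\delta\in(0,1]$, the family splits into at most $\exp(c\delta^{-\alpha})$ parts, with $\rho(K,K')\le\delta$ whenever $K,K'$ lie in the same part. A countable union of small families, possibly in different spaces, is *$\sigma$-small*.

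**Lemma 4.3.** *The following families are small:*

(a) *a single cone, and the family $\{\widehat F_t\}$ associated with a Hölder family;*

(b) *all cones in $\mathbb R^r$, where $1\le r\le N$;*

(c) *the polars of the members of a small family.*

**Proof.** (a) Partitioning the bounded parameter set gives a number of parts that is polynomial in $1/\delta$.

(b) Intersect $\overline K$ with each of the $2r$ facets of $[-1,1]^r$. For each facet, record either that the intersection is empty or a nearest element of a $\delta/2$-net from (R2). The facets have dimension at most $N-1$, so there are at most $\exp(c\delta^{-\alpha})$ records. If $K$ and $K'$ have the same record, then scaling gives $\operatorname{dist}(z,K')\le\delta\|z\|_\infty\le\delta|z|$ for $z\in K$, and symmetrically.

(c) We use the following estimate, due to Walkup and Wets [18]. For $v\in K^\circ$,
$$\operatorname{dist}(v,(K')^\circ)=\sup_{z\in K'\cap B}\langle v,z\rangle\le|v|\sup_{z\in K'\cap B}\operatorname{dist}(z,K)\le\rho(K,K')|v|.$$
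By symmetry, $\rho(K^\circ,(K')^\circ)\le\rho(K,K')$. $\square$

Call a class of cones *admissible* if it consists of all cones in $\mathbb R^r$ for $1\le r\le N$, a $\sigma$-small family in $\mathbb R^{N+1}$, and a countable family in $\mathbb R^{N+2}$. An admissible class is $\sigma$-small. Call a class *saturated* if it contains the polar of each member and, for each face $\Phi$ of a member with $\dim\Phi\ge1$, a linearly isomorphic copy of $\Phi$ in $\mathbb R^{\dim\Phi}$.

The next lemma is the source of the dimension threshold. A convex set has only countably many faces of codimension one, although it may have uncountably many of codimension two.

**Lemma 4.4.** *Every admissible class is contained in a saturated admissible class.*

**Proof.** We first show that a cone $K\subset\mathbb R^{N+2}$ has at most countably many faces of dimension $N+1$. If $\operatorname{int}K=\emptyset$, the only candidate is $K$. Otherwise fix $z\in\operatorname{int}K$. Each such face $\Phi$ lies in the boundary of $K$ and equals $K\cap\operatorname{aff}\Phi$, so $z\notin\operatorname{aff}\Phi$. Hence
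$$\{(1-\theta)z+\theta x\mid x\in\operatorname{ri}\Phi,\ 0<\theta<1\}$$
is a nonempty open set. These sets are pairwise disjoint, because a ray from $z$ meets the boundary at most once and distinct faces have disjoint relative interiors. Countability follows.

Given an admissible class, adjoin the polars of its members. Also adjoin one copy in $\mathbb R^{N+1}$ of each $(N+1)$-dimensional face of each member lying in $\mathbb R^{N+2}$. By Lemma 4.3 and the preceding paragraph, the enlarged class is admissible. Repeat this step countably many times and take the union, which is again admissible.

The union is closed under polars. Any face not handled by the construction either has dimension at most $N$, or has full dimension and equals the cone itself. Thus the union is saturated. $\square$

**Proposition 4.5.** *Let $\mathcal C$ be saturated and let $\Omega$ be representable over $\mathcal C$. Then both $\Omega$ and $\Omega^\circ$ have strict representations over $\mathcal C$.*

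**Proof.** Start from (4.1), and choose $(\bar w,\bar z)$ in the relative interior of $Q=\{(w,z)\in S\mid z\in K\}$. Let $Q_i\subset K_i$ be the projection of $Q$ onto the $i$th block of $z$. Then $\bar z_i\in\operatorname{ri}Q_i$. By [14, Theorems 18.2 and 18.1], there is a face $\Phi_i$ of $K_i$ with $\bar z_i\in\operatorname{ri}\Phi_i$, and $Q_i\subset\Phi_i$.

Replace $K_i$ by the cone $\Phi_i$ and add the constraint $z_i\in\operatorname{span}\Phi_i$ to $S$. This leaves $Q$ unchanged. Delete the blocks with $\Phi_i=\{0\}$, and choose coordinates in the other spans so that $\Phi_i\in\mathcal C$. The resulting representation is strict.

Denote it again by $(S,K)$. Applying (R1) to $S$ and $\{(w,z)\mid z\in K\}$ at $(u,0)$ gives
$$\sigma_\Omega(u)=\inf\{\sigma_S(u,-v)\mid v\in K_1^\circ\times\dots\times K_m^\circ\},$$
with attainment when the value is finite. Consequently,
$$\Omega^\circ=\{u\mid\exists v\in K_1^\circ\times\dots\times K_m^\circ:\ \sigma_S(u,-v)\le1\}.$$
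The last inequality defines a convex set, which is semialgebraic by (R3). So $\Omega^\circ$ is representable over $\mathcal C$, and the first part of the proof makes this representation strict. $\square$

## 5. Complete Tables: Lower Bounds

We now show that strict representations over a $\sigma$-small class have too little metric entropy to describe all convex bodies. Lifts may be unbounded, so we measure entropy near a suitable boundary point.

**Definition 5.1.** A family $\mathcal M\subset\mathcal B$ is *thin* if there are an open ball $W$ meeting the boundary of every member and a constant $c$ with the following property. For every $\varepsilon\in(0,1]$, the family splits into at most $\exp(c\varepsilon^{-\alpha})$ parts such that
$$M\cap W\subset M'+\varepsilon B \tag{5.1}$$
whenever $M,M'$ lie in the same part.

**Proposition 5.2.** *If $\mathcal C$ is $\sigma$-small, the convex bodies that have a strict representation over $\mathcal C$ form a countable union of thin families.*

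**Proof.** Write $\mathcal C$ as a countable union of small families, and fix a strict representation $(S,K)$ for each body $M$ in question.

*Step 1: bounded lifts.* For an integer $R\ge1$, let $M_R$ be the convex set of points having a lift of norm at most $R$. These sets cover $M$. By Baire's theorem applied to $\partial M$, some $\overline{M_R}$ contains a neighborhood in $\partial M$ of a point $b\in\partial M$.

Increase $R$ so that $M_R$ contains a point $w_0\in\operatorname{int}M$. Radial projection from $w_0$ onto $\partial M$ is continuous near $b$. Hence every point of $M$ close to $b$ lies on a segment with both ends in $\overline{M_R}$. We obtain an open ball $W\ni b$ with rational center and radius such that
$$M\cap W\subset\overline{M_R}. \tag{5.2}$$
By strictness, after increasing $R$ again there is $(\bar w,\bar z)\in S$ with
$$\bar z+R^{-1}B\subset K,\qquad M\subset RB. \tag{5.3}$$

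Regard the coefficients in a polynomial description of $S$ as parameters. This places $S$ in one of countably many semialgebraic families $\{S_\lambda\}_{\lambda\in\mathbb R^k}$. Define the *type* of $M$ to consist of $W$, $R$, $m$, this family, and a choice of small families containing $K_1,\dots,K_m$. There are countably many types. We prove that the bodies of one type form a thin family.

*Step 2: counting.* Fix a type and $\delta\in(0,1]$. In the space of pairs $(w,z)$, choose a $\delta$-net $\Xi$ of $2RB$ whose size is polynomial in $1/\delta$. For each body, record the set
$$\{\xi\in\Xi\mid S\cap(\xi+\delta B)\ne\emptyset\}, \tag{5.4}$$
and, for each $i$, the part containing $K_i$ in the partition of its small family at scale $\delta$.

By (R3), the condition $S_\lambda\cap(\xi+\delta B)\neq\emptyset$ is determined by the signs of a fixed finite list of polynomials in $(\lambda,\xi,\delta)$. Substituting $\delta$ and the points of $\Xi$ gives $O(|\Xi|)$ polynomials in $\lambda$ of bounded degree. So (5.4) takes $O(|\Xi|^k)$ values. The total number of records is at most $\exp(c\delta^{-\alpha})$, where $c$ depends only on the type.

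*Step 3: stability.* Let $M$ and $M'$ have the same type and record, and let $S',K',\bar w',\bar z'$ be the data of $M'$. Take $w\in M_R$ with a lift $z$ of norm at most $R$. Since $|(w,z)|\le2R$ and the sets (5.4) agree, some $(w',z')\in S'$ lies within $2\delta$ of $(w,z)$. Also $\operatorname{dist}(z,K')\le R\delta$. Therefore
$$z'=z''+e\quad\text{with }z''\in K',\ |e|\le4R\delta.$$

We correct this error by moving toward the strictly feasible point, as in Robinson's error bound [13]. Put $\theta=4R^2\delta$. By (5.3),
$$z'+\theta\bar z'=z''+\theta(\bar z'+e/\theta)\in K'.$$
Since $S'$ is convex, the point $w''=(w'+\theta\bar w')/(1+\theta)$ belongs to $M'$. Moreover,
$$|w''-w|\le|w'-w|+\theta|\bar w'-w|\le2\delta+8R^3\delta\le10R^3\delta.$$
Taking closures and using (5.2), we get $M\cap W\subset M'+10R^3\delta B$. The choice $\delta=\varepsilon/(10R^3)$ completes the proof. $\square$

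To obtain smooth examples as well, fix an open ball $\mathcal O$ about the constant $1$ in $C^2(\mathbb S^{N-1})$. Choose it so small that each $h\in\mathcal O$ takes values in $(1/2,2)$ and its positively homogeneous extension, also denoted by $h$, is convex. This is possible because the Hessian of the extension vanishes radially and, on the sphere, is close to the identity in tangential directions. Each such $h$ is the support function of a convex body, whose polar is $M(h)=\{w\mid h(w)\le1\}$.

**Lemma 5.3.** *Let $\mathcal M$ be thin. Then:*

(a) *$\mathcal M$ is nowhere dense in $\mathcal B$;*

(b) *$\{h\in\mathcal O\mid M(h)\in\mathcal M\}$ is nowhere dense in $\mathcal O$.*

**Proof.** For small $\tau\in(0,1)$, a fixed spherical cap contains a set $Z$ of at least $c_0\tau^{1-N}$ points at mutual distances at least $\tau$. Assuming that (a) or (b) fails, we shall find $2^{|Z|}$ members of $\mathcal M$ that must lie in different parts at scale $\varepsilon=c_1\tau^2$. Here $c_0,c_1>0$ do not depend on $\tau$. Since $2\alpha<N-1$, this contradicts Definition 5.1 as $\tau\to0$.

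(a) Suppose that $\mathcal M$ is dense in the ball of radius $\eta$ about some $M\in\mathcal M$. Take $a\in\partial M\cap W$ and $r\in(0,\eta)$ with $a+2rB\subset W$. On a cap about an outer unit normal to $M$ at $a$, we have $\sigma_M(u)\le\langle u,a\rangle+r/2$. Choose $Z$ in this cap and put $\varepsilon=r\tau^2/8$. For each $Y\subset Z$, choose $M_Y\in\mathcal M$ within Hausdorff distance $\varepsilon$ of
$$C_Y=\operatorname{conv}\big(M\cup(a+rY)\big).$$

Let $u\in Y\setminus Y'$. The body $M_Y$ contains a point $w$ within $\varepsilon$ of $a+ru$. Then $w\in W$ and $\langle u,w-a\rangle\ge r-\varepsilon$. On the other hand, $\langle u,u'\rangle\le1-\tau^2/2$ for $u'\in Y'$. Thus $\langle u,\cdot-a\rangle$ is at most $r-4\varepsilon$ on $C_{Y'}$, and at most $r-2\varepsilon$ on $M_{Y'}+\varepsilon B$. So (5.1) fails for $M_Y$ and $M_{Y'}$.

(b) Suppose that the set is dense in an open ball $\mathcal O_0\subset\mathcal O$ about one of its members $h_0$. Since $W$ meets $\partial M(h_0)$, we may shrink $\mathcal O_0$ and choose a cap on which $u/h(u)\in W$ for all $h\in\mathcal O_0$. Choose $Z$ in this cap. Fix a smooth function $\beta$ on $\mathbb R^N$ with $\beta(0)=1$ and support in $\frac13B$. For a sufficiently small $\eta>0$, independent of $\tau$, all the functions
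$$h_0-\eta\tau^2\sum_{u\in Y}\beta\big((\cdot-u)/\tau\big),\qquad Y\subset Z,$$
belong to $\mathcal O_0$, because the summands have disjoint supports. Approximate each of them uniformly within $\eta\tau^2/4$ by some $h_Y\in\mathcal O_0$ with $M(h_Y)\in\mathcal M$.

If $u\in Y\setminus Y'$, then $h_{Y'}(u)-h_Y(u)\ge\eta\tau^2/2$. The point $w=u/h_Y(u)$ lies in $M(h_Y)\cap W$ and satisfies $h_{Y'}(w)\ge1+\eta\tau^2/4$. By sublinearity, $h_{Y'}\le1+2\varepsilon$ on $M(h_{Y'})+\varepsilon B$. So (5.1) fails for $\varepsilon=\eta\tau^2/10$. $\square$

The following lower bound is the main result of the paper.

**Theorem 5.4.** *Let $\mathcal T$ be a table consisting of:*

(a) *countably many proper convex mappings of dimension $N+1$;*

(b) *countably many Hölder families of dimension $N$;*

(c) *all proper convex mappings of dimension at most $N-1$;*

(d) *all proper semialgebraic convex mappings, of every dimension.*

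*Let $\mathcal R$ be the set of conjugates of the values $H\colon\mathbb R^n\rightrightarrows\mathbb R^p$ of all expressions over $\mathcal T$, qualified or not. Then $\{M\in\mathcal B\mid\sigma_M\in\mathcal R\}$ is meagre in $\mathcal B$, and $\mathcal O\cap\mathcal R$ is meagre in $\mathcal O$.*

*In particular, there is a mapping $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ with compact convex graph such that $F^*$ is of class $C^2$ off the origin and $F^*\notin\mathcal R$.*

**Proof.** By Lemmas 4.3 and 4.4, the cones associated with the entries in (a)–(c) lie in a saturated admissible class $\mathcal C$. Let $\mathcal S$ be the family of convex bodies that have strict representations over $\mathcal C$. By Proposition 5.2, $\mathcal S$ is a countable union of thin families.

Suppose that $M\in\mathcal B$ and $\sigma_M=H^*$, where $H$ is the value of an expression. By Lemma 4.2, every translate of $\operatorname{gph}H$ is representable over $\mathcal C$. For $a\in\operatorname{int}M$, Proposition 4.5 gives
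$$(M-a)^\circ=(\operatorname{gph}H-a)^\circ\in\mathcal S. \tag{5.5}$$

The sets $\mathcal B_a=\{M\in\mathcal B\mid a\in\operatorname{int}M\}$, $a\in\mathbb Q^N$, form a countable open cover of $\mathcal B$. The map $M\mapsto(M-a)^\circ$ is a homeomorphism of $\mathcal B_a$ onto $\mathcal B_0$. The first assertion now follows from (5.5) and Lemma 5.3(a).

If $h\in\mathcal O\cap\mathcal R$, then (5.5) with $a=0$ gives $M(h)\in\mathcal S$. Lemma 5.3(b) yields the second assertion. By Baire's theorem there is $h\in\mathcal O\setminus\mathcal R$, and we take $\operatorname{gph}F=M(h)^\circ$. $\square$

Combining this theorem with Theorem 3.3 gives the two thresholds.

**Corollary 5.5.** *Let $d$ be a positive integer.*

(a) *A complete countable table whose entries have dimension at most $d$ exists if and only if $d\ge n+p+2$.*

(b) *A complete table made of countably many Hölder families of dimension at most $d$ exists if and only if $d\ge n+p+1$.*

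**Proof.** Sufficiency is Theorem 3.3. Below the stated thresholds, the table is contained in one covered by Theorem 5.4, since a single mapping is a Hölder family. $\square$

**Remark 5.6.** Theorem 5.4 remains true if expressions may also replace a nonempty intermediate graph by its polar or its closure. Indeed, Proposition 4.5 applies to sets in any Euclidean space, and $\overline\Omega=a+(\Omega-a)^{\circ\circ}$ for a convex set $\Omega$ and $a\in\Omega$.

## 6. Tables with Compact Graphs

The qualification conditions have no effect on the thresholds in Corollary 5.5. In this section, we show that they are decisive when the entries have compact graphs.

**Theorem 6.1.** *Let $\mathcal T$ be a countable table of mappings with compact graphs, of arbitrary dimensions. The bodies $M\in\mathcal B$ for which $\sigma_M$ is the conjugate of the value of a qualified expression over $\mathcal T$ form a meagre set. In particular, $\mathcal T$ is not complete.*

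**Proof.** We show by induction that the graph of the value $H$ of a qualified expression, if nonempty, has a representation (4.1) with these properties:

- $K_i=\widehat F_i$ with $F_i\in\mathcal T$;
- $S$ is polyhedral and forces the last coordinate of each $z_i$ to be $1$;
- every point of $\Gamma(H)$ has a lift in $\operatorname{ri}K$.

Whenever $H$ is polyhedral, take $m=0$. For a nonpolyhedral entry of the table, use the representation in Lemma 4.2 and [14, Corollary 6.8.1].

In the remaining case, $H$ is nonpolyhedral and is given by (2.1), and we use (4.2). By (2.2) and the induction hypothesis, some $w_0\in\operatorname{gph}H$ has a lift in $\operatorname{ri}K$. Every $w\in\operatorname{ri}\operatorname{gph}H$ is a convex combination, with positive weights, of $w_0$ and a point of $\operatorname{gph}H$. The same combination of lifts lies in $\operatorname{ri}K$ by [14, Theorem 6.1]. This completes the induction.

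All lifts lie in the compact set $\prod_i(\operatorname{gph}F_i\times\{1\})$, and $S$ is closed. Hence $\operatorname{gph}H$ is closed, so $H^*=\sigma_M$ implies $\operatorname{gph}H=M$. Fix coordinates in $\operatorname{span}\widehat F$ for each $F\in\mathcal T$. In these coordinates, every such $M$ has a strict representation over one countable class of cones. Proposition 5.2 and Lemma 5.3(a) finish the proof. $\square$

Grząślewicz's construction [8] shows that the word "qualified" cannot be removed from this theorem.

**Example 6.2.** Let $s\mapsto C_s$ be a continuous surjection of $\Delta$ onto the nonempty compact convex subsets of $B\subset\mathbb R^N$. Let $G\colon\mathbb R^N\rightrightarrows\mathbb R^2$ have the compact graph
$$\operatorname{conv}\{(w,s,s^2)\mid s\in\Delta,\ w\in C_s\}.$$
For $t\in\Delta$, the affine function $(w,y_1,y_2)\mapsto y_2-2ty_1+t^2$ equals $(s-t)^2$ at $(w,s,s^2)$. Hence the intersection of $G$ with the constant mapping $w\mapsto\{(t,t^2)\}$ has graph $C_t\times\{(t,t^2)\}$. By Lemma 3.1, every proper mapping $\mathbb R^n\rightrightarrows\mathbb R^p$ with compact convex graph is the value of an expression over $\{G\}$, in general not a qualified one.

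## 7. Concluding Remarks

For proper convex mappings $\mathbb R^n\rightrightarrows\mathbb R^p$, the three rules of [11] become a complete calculus once a single conjugate of dimension $n+p+2$ is supplied. For countable tables, this dimension cannot be lowered by dropping the qualification conditions, by replacing polyhedral mappings with semialgebraic convex ones, or by adding rules for closures and polars. Hölder parameters lower it by exactly one.

The lower bounds concern exact formulas, since polyhedra already approximate every convex body. We do not know whether the number $n+p+1$ of uses of the table in Theorem 3.3 is optimal at the threshold dimensions.
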